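# The Max $K$-Armed Bandit with General Tail Bounds: Matching PAC Bounds and the Exact Second-Order Term

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Max $K$-Armed Bandit problem, an agent samples from $K$ unknown distributions and must return, with probability $1-\delta$, a sample within $\epsilon$ of the largest possible reward. The agent knows a lower bound $G_*$ on the upper tails. David and Shimkin bounded the sample complexity from above, and matched this bound up to a logarithmic factor when $G_*$ is concave. We determine the gap-dependent minimax sample complexity up to universal constants, with no concavity or growth condition on $G_*$. One algorithm attains it for all gaps. The answer is a trade-off between the cost of finding a sample that is better than required and the cost of verifying it. For $G_*(x)=Ax^\beta$ we also find the second-order behavior as $\delta\to0$. The remainder after the leading term is bounded when $\beta\le1$. When $\beta>1$ it grows as $(\ln(1/\delta))^{1-1/\beta}$, with an explicit constant.

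## 1 Introduction

Pure exploration in a stochastic multi-armed bandit usually aims at the arm with the largest mean. Early PAC bounds for that problem appear in [10, 12]. Chen and Li [6] conjectured that its complexity involves an entropy of the gaps. After progress in [7], the conjecture was proved in [2]; see also [15].

In the Max $K$-Armed Bandit problem the aim is a single sample of nearly the largest possible value. The problem goes back to [8, 13], and regret versions are studied in [3, 5]. We work in the PAC model of David and Shimkin [9], which is the closest earlier work. There, each arm falls within $x$ of its own maximum with probability at least $G_*(x)$, for $x\le\epsilon_0$.

Write $\ell=\ln(1/\delta)$. Let $\Delta_k$ be the gap between the overall maximum $\mu^*$ and the maximum of arm $k$, and let $\Theta_k=\min\{\max(\epsilon,\Delta_k),\epsilon_0\}$. The upper bound of [9] is
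$$
E[T]\le\sum_k\frac{\ell+L}{G_*(\Theta_k)}+K,\qquad L=6\ln\Big(K\Big(1+\frac{\ell}{G_*(\epsilon)}\Big)\Big). \tag{1}
$$
For concave $G_*$, [9] also gives a lower bound of order $\ell\sum_k1/G_*(\Theta_k)$, with one optimal arm omitted from the sum. The non-concave case is left open there.

That case has an additional feature. To stop with best sample $V$, the agent must rule out, on every arm, a maximum of $V+\epsilon$ or more. If $V=\mu^*-\eta$, an arm with gap $\Delta_k\ge\eta$ may need about $\ell/G_*(\Delta_k+\epsilon-\eta)$ samples. For concave $G_*$, the choice of $\eta\le\epsilon$ affects the cost by at most a factor of two. For steep $G_*$ the factor can be arbitrarily large. It can then pay to keep searching after an acceptable sample has been found.

We quantify this effect in two ways.

* **General tail bounds.** The minimax sample complexity is within universal constants of $\inf_{\eta\le\epsilon}\{S(\eta)+\ell M(\eta)\}$, for an explicit search cost $S$ and verification cost $M$ (Theorems 1 and 2). Taking $\eta=\epsilon$ already replaces $L$ in (1) by $O(\ln\ln K)$, up to a constant factor. Optimizing $\eta$ can gain much more. In Example 1, a product $K\ell$ becomes a sum $K+\ell$.
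* **Second order.** For $G_*(x)=Ax^\beta$ the minimax sample complexity is $\ell M(0)+O(1)$ if $\beta\le1$. If $\beta>1$ it is $\ell M(0)+(\kappa+o(1))\ell^{1-1/\beta}$, with $\kappa>0$ explicit (Theorem 3).

Our lower bounds concern the worst instance among those whose gaps are at least a given vector. This is the sense in which a bound such as (1) can be optimal. The lower bound of [9] for concave $G_*$ is stated for each instance separately.

Several tools are borrowed. The logarithmic factor in $S$ is a form of the gap entropy of [6]. Bounding it from below through windows of sample counts follows [2, 7, 11]. Allotting error probability in proportion to work follows [7], and the optimistic index is that of [9].

Section 2 sets up the model. Section 3 gives the lower bound and Section 4 the algorithm. Section 5 derives the second-order term, and Section 6 treats a conservative choice of $G_*$. Section 7 contains comparisons and an example, and Section 8 concludes. Two lemmas are proved in the Appendix.

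## 2 Model Definition

There are $K$ arms. Arm $k$ yields i.i.d. rewards with law $F_k$, whose support has a finite maximum $\mu_k^*$. Let $\mu^*=\max_k\mu_k^*$. The *gap* of arm $k$ is $\mu^*-\mu_k^*$, and its *tail function* is $G_k(x)=P(X>\mu_k^*-x)$ for $X\sim F_k$.

**Assumption 1.** For all $k$ and $0\le x\le\epsilon_0$, we have $G_k(x)\ge G_*(x)$. The known function $G_*$ is continuous and strictly increasing, with $G_*(0)=0$ and $G_*(\epsilon_0)\le1/2$.

Laws and instances that satisfy the assumption are called *admissible*. Define
$$
\lambda(x)=-\ln\big(1-G_*(\min(x,\epsilon_0))\big),\qquad h(x)=1/\lambda(x).
$$
Then $h>1$, and $1/(2G_*)\le h\le1/G_*$ on $(0,\epsilon_0]$. Admissibility is equivalent to
$$
P(X\le\mu_k^*-x)\le e^{-\lambda(x)}\quad\text{for all }x>0. \tag{2}
$$
It follows that $P(\lambda(\mu_k^*-X)\ge z)\le e^{-z}$ for all $z>0$.

An algorithm samples arms adaptively, possibly at random. It stops after an almost surely finite number $T$ of samples, of which $T_k$ come from arm $k$, and returns the largest sample $V$. It is *$(\epsilon,\delta)$-correct* if $P(V>\mu^*-\epsilon)>1-\delta$ on every admissible instance. Throughout, $0<\epsilon\le\epsilon_0$, $0<\delta\le1/2$ and $\ell=\ln(1/\delta)$.

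Let $\Delta$ be a vector with $0=\Delta_1\le\dots\le\Delta_K$. Let $\mathcal I(\Delta)$ be the set of admissible instances whose $k$-th smallest gap is at least $\Delta_k$ for every $k$. The *minimax sample complexity* is
$$
\mathcal C(\Delta)=\inf_{(\epsilon,\delta)\text{-correct algorithms}}\ \sup_{\mathcal I(\Delta)}E[T].
$$
The algorithm may depend on $\Delta$, but it must be correct on all admissible instances.

For a positive nonincreasing vector $z$, let $|z|=\sum_kz_k$ and
$$
\Psi(z)=\sum_{k=1}^Kz_k\ln\frac{e|z|}{kz_k}.
$$
Let $H_K=\sum_{k\le K}1/k$. The inequality $kz_k\le|z|$ and Jensen's inequality give
$$
|z|\le\Psi(z)\le(1+\ln H_K)|z|. \tag{3}
$$

**Definition 1.** For $0<\eta\le\epsilon$, put
$$
x_k=\max(\Delta_k,\eta),\qquad s_k=h(x_k),\qquad v_k=h(x_k+\epsilon-\eta).
$$
The *search cost* is $S(\eta)=\Psi(s)$ and the *verification cost* is $M(\eta)=|v|$. We also set $M(0)=\sum_kh(\Delta_k+\epsilon)$ and
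$$
\Phi(\Delta)=\inf_{0<\eta\le\epsilon}\{S(\eta)+\ell M(\eta)\}.
$$

Both $s$ and $v$ are nonincreasing in $k$, with $v\le s$ and $v_1=h(\epsilon)$. The sum $\sum_k1/G_*(\Theta_k)$ of [9] is within a factor of two of $M(\epsilon)$. We write $\asymp$ for equality up to universal constants.

## 3 A Lower Bound

**Theorem 1.** *There is a universal constant $c>0$ such that, under Assumption 1, for all $K,\Delta,\epsilon,\delta$,*
$$
\mathcal C(\Delta)\ge c\,\Phi(\Delta)\qquad\text{and}\qquad\mathcal C(\Delta)\ge\ell M(0).
$$

The constant does not depend on $G_*$. For each $\eta$, the proof builds an instance in which half of the arms make searching expensive and the other half make verification expensive. It uses two lemmas. The first is a standard change of measure.

**Lemma 1.** *Replace the law $F_k$ of one arm by a law $Q$ with $Q\ge e^{-q}F_k$ as measures. Let $P'$ denote probability in the new instance. For any event $\mathcal E$ determined by an almost surely finite run,*
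$$
P'(\mathcal E)\ge E[e^{-qT_k};\mathcal E]. \tag{4}
$$
*Suppose also that both instances are admissible, that $Q$ has maximum $u+\epsilon$, and that the algorithm is $(\epsilon,\delta)$-correct. With $\pi=P(V\le u)$, and for all $n\geq 0$,*
$$
P(V\le u,\ T_k\le n)\le\delta e^{qn},\qquad qE[T_k]\ge\pi\ln(\pi/\delta). \tag{5}
$$

*Proof.* The likelihood ratio $dP/dP'$ of a finished run is at most $e^{qT_k}$, which gives (4). In the new instance $\{V\le u\}$ is an error, so $E[e^{-qT_k};V\le u]\le\delta$. The first bound in (5) follows at once. The second follows by Jensen's inequality, conditionally on $\{V\le u\}$. ∎

We often apply the lemma to a point mass at $u+\epsilon-x$, where $x>0$. In that case we may take
$$
q=\lambda(x). \tag{6}
$$
Indeed, the law with mass $e^{-\lambda(x)}$ at that point and the remaining mass at $u+\epsilon$ satisfies (2).

**Lemma 2.** *There is a universal $c_0>0$ with the following property. For every algorithm and every $\eta\in(0,\epsilon]$, there is an instance in $\mathcal I(\Delta)$ with $\mu^*=0$ such that:*

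1. *every even-numbered arm $k$ is the point mass at $-x_k$;*
2. *with probability at least $7/8$, none of the first $c_0S(\eta)$ samples exceeds $-\eta$.*

The proof is in Appendix A.1.

*Proof of Theorem 1.* Fix a correct algorithm and let $\bar T=\sup_{\mathcal I(\Delta)}E[T]$.

First let each arm $k$ be the point mass at $-\Delta_k$. By (5) and (6), with $u=0$ and $\pi=1$,
$$
\bar T\ge\ell M(0)\ge\ell h(\epsilon). \tag{7}
$$
This proves the second claim.

Now fix $\eta$ and suppose that $\bar T\le c_0S(\eta)/8$. On the instance of Lemma 2, Markov's inequality gives $P(V\le-\eta)\ge3/4$. For $\eta=\epsilon$ this contradicts correctness, so
$$
\bar T\ge c_0S(\epsilon)/8. \tag{8}
$$
For general $\eta$, apply (5) and (6) with $u=-\eta$ to each even arm. Since $\ell\ge\ln2$,
$$
E[T_k]\ge\tfrac34\big(\ell-\ln\tfrac43\big)v_k\ge\ell v_k/3.
$$
As $v$ is nonincreasing, its even entries sum to at least $(M(\eta)-h(\epsilon))/2$. Together with (7), this gives $7\bar T\ge\ell M(\eta)$. We have shown that, for every $\eta$,
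$$
\bar T\ge\min\{c_0S(\eta)/8,\ \ell M(\eta)/7\}. \tag{9}
$$

If $S(\epsilon)\ge\ell M(\epsilon)$, then $\Phi\le2S(\epsilon)$ and (8) finishes the proof. Otherwise, note that $S$ and $M$ are continuous, $M$ is bounded, and $S(\eta)\ge h(\eta)\to\infty$ as $\eta\to0$. Hence $S(\eta)=\ell M(\eta)$ for some $\eta$. The common value is at least $\Phi/2$, and (9) applies. ∎

## 4 Algorithm

The algorithm runs two routines side by side. *Search* tries to raise the best sample and makes no use of $\epsilon$ or $\delta$. *Verify* makes one pass over the arms, testing each against the current value of $V+\epsilon$. Since $V$ only increases, an arm that has passed never needs to be tested again.

For $j\ge0$ let $U_j=\inf\{x>0:h(x)\le2^j\}$, with $\inf\emptyset=\infty$. Then
$$
U_j>x\iff2^j<h(x). \tag{10}
$$
Both routines draw batches of fresh samples, and each batch has a *level* $j$. Let $Z$ denote the largest sample in a batch. By (2), a batch of $n$ samples from an optimal arm satisfies, conditionally on the past,
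$$
P(Z+U_j\le\mu^*)\le\exp(-n2^{-j}). \tag{11}
$$
We write $\ln^+=\max(\ln,0)$.

**Algorithm 1 (Search and Verify).** The routines take turns drawing one sample, with Search first. Let $V$ be the largest sample drawn so far by either routine. Stop and return $V$ when Verify finishes.

*Search.* Run epochs with budgets $B=1,2,4,\dots$. At the start of each epoch, give every arm the index $+\infty$. Then repeat:

1. Choose an arm with the largest index. Let $j$ be the number of batches it has received in this epoch.
2. Request a level-$j$ batch from it. If this is the $r$-th level-$j$ request of the epoch, its size is $2^j\lceil2+\ln^+(B/(r2^j))\rceil$.
3. If the total size requested in the epoch now exceeds $B$, end the epoch. Otherwise draw the batch and set the arm's index to $Z+U_j$.

*Verify.* Let $J$ be the least integer with $2^J\ge h(\epsilon)$, and set $r_0=\dots=r_J=1$. Take the arms one at a time. For each arm, first set $W=\sum_{j\le J}r_j2^j$. Then, for $j=0,1,\dots$:

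1. Draw a level-$j$ batch of size $2^j\lceil\ell+1+\ln(W/(r_j2^j))\rceil$, and increase $r_j$ by one.
2. If $Z+U_j\le V+\epsilon$, move to the next arm.

Since $U_J\le\epsilon$, every arm passes by level $J$. The algorithm therefore always stops.

**Theorem 2.** *Under Assumption 1, Algorithm 1 is $(\epsilon,\delta)$-correct. For every $\Delta$, every instance in $\mathcal I(\Delta)$ and every $\eta\in(0,\epsilon]$,*
$$
E[T]\le650\,S(\eta)+16\,\ell M(\eta).
$$
*Consequently $\mathcal C(\Delta)\asymp\Phi(\Delta)$.*

The algorithm is given neither $\Delta$ nor $\eta$. Verify learns from the earlier arms how to divide $\delta$ among the levels, by a weighted form of Laplace's add-one rule.

In the analysis we number the arms by increasing gap, regardless of the order in which Verify visits them. Let $\tau$ be the number of samples that Search, if never interrupted, needs to obtain one above $\mu^*-\eta$. We bound $E[\tau]$, and then bound $T$ in terms of $\tau$. Both steps use the following estimate, proved in Appendix A.2.

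**Lemma 3.** *For a positive nonincreasing vector $z$ and $B>0$,*
$$
\Gamma_z(B):=\sum_{r=1}^K\ \sum_{j\ge0:\,2^j<2z_r}2^j\ln^+\frac{B}{r2^j}\ \le\ \frac B8+14\Psi(z).
$$

**Lemma 4.** $E[\tau]\le180\,S(\eta)$.

*Proof.* Consider one epoch. Call a batch of arm 1 *bad* if $Z+U_j\le\mu^*$. By (11), a batch with parameters $r,j$ is bad with conditional probability at most $e^{-2}r2^j/B$.

Arm 1 has at most one batch per level, and $r2^j$ is at most the number of samples drawn at level $j$ in the epoch. These conditional probabilities therefore sum to at most $e^{-2}$ on every path. So, with probability at least $3/4$, no batch is bad, and the largest index exceeds $\mu^*$ throughout the epoch.

Suppose that this happens, and that no sample of the epoch exceeds $\mu^*-\eta$. Then all samples of arm $k$ are at most $\mu^*-x_k$. A request of level $j\ge1$ for arm $k$ thus requires $U_{j-1}>x_k$, which by (10) means $2^j<2s_k$. This last inequality also holds for $j=0$.

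Requests of the same level go to distinct arms. Hence the $r$-th request of level $j$ satisfies $2^j<2s_r$. The total size requested is therefore at most
$$
12|s|+\Gamma_s(B)\le B/8+26S(\eta).
$$
If $B\ge30S(\eta)$, this is at most $B$, which contradicts the rule for ending the epoch.

Thus every epoch with $B\ge30S(\eta)$ finds a sample above $\mu^*-\eta$ with conditional probability at least $3/4$. The first such budget $B_0$ is below $60S(\eta)$, and
$$
E[\tau]\le B_0+\sum_{i\ge0}4^{-i}2^iB_0=3B_0. \qquad∎
$$

**Lemma 5.** *For any search routine and any nonincreasing vector $z\ge v$, almost surely*
$$
T\le3\tau+16\,\ell M(\eta)+110\,\Psi(z).
$$

*Proof.* Write $M=M(\eta)$, and let $T'=T/2$ be the number of samples drawn by Verify. Initially $W<4h(\epsilon)\le4M$, and each batch adds at most its own size to $\sum_j r_j2^j$. So $W\le W^*:=4M+T'$ at all times.

Call a batch of Verify *late* if it starts after Verify has drawn at least $\tau$ samples. Suppose arm $k$ has a late batch of level $j\ge1$. Then its previous test failed at a time when $V>\mu^*-\eta$. In that test $Z\le\min(V,\mu^*-\Delta_k)$, so
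$$
U_{j-1}>V+\epsilon-Z\ge\max(\epsilon,\Delta_k+\epsilon-\eta)=x_k+\epsilon-\eta.
$$
Hence $2^j<2v_k$, and this also holds for $j=0$.

The $r$-th late batch of level $j$ therefore has $2^j<2v_r\le2z_r$, and it uses a counter $r_j\ge r$. The late batches have total size at most $4(\ell+2)M+\Gamma_z(W^*)$.

Of the other batches, all but the last lie within Verify's first $\tau$ samples. The last has $2^j\le2^J<2v_1$, so its size is at most $2(\ell+2)M+\Gamma_z(W^*)$. By Lemma 3 and $M\le\Psi(z)$,
$$
T'\le\tau+6(\ell+2)M+2\Gamma_z(W^*)\le\tau+6\ell M+41\Psi(z)+T'/4.
$$
Rearranging proves the claim. ∎

*Proof of Theorem 2.* If the returned value is at most $\mu^*-\epsilon$, then arm 1 passed its test with a batch satisfying $Z+U_j\le\mu^*$. The weights $r_j2^j/W$ used for arm 1 are fixed before Verify first samples it, and they sum to one. By (11), the error probability is at most $e^{-\ell-1}<\delta$.

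The bound on $E[T]$ follows from Lemma 4 and from Lemma 5 with $z=s$. Theorem 1 then gives $\mathcal C\asymp\Phi$. ∎

## 5 The Second-Order Term

In this section $G_*(x)=Ax^\beta$ with $A,\beta>0$. We assume $K\ge2$, $\Delta_2>0$ and $\Delta_K+\epsilon<\epsilon_0$. All these parameters are fixed while $\delta\to0$. Implied constants may depend on them, but not on the instance in $\mathcal I(\Delta)$. Put
$$
a=\sum_{k\ge2}|h'(\Delta_k+\epsilon)|,\qquad b=|h'(\epsilon)|.
$$

**Theorem 3.** *If $\beta\le1$, then $\mathcal C(\Delta)=\ell M(0)+O(1)$. If $\beta>1$, then*
$$
\mathcal C(\Delta)=\ell M(0)+(\kappa+o(1))\,\ell^{1-1/\beta},
$$
*where*
$$
\kappa=(Ah(\epsilon))^{-1/\beta}\int_0^\infty\big((a+b)e^{-u^\beta}-b\big)^+du>0.
$$
*For $\beta>1$, the expansion is attained by an algorithm that does not depend on $\Delta$.*

The constant reflects two opposing effects. Suppose the best arm has very little mass within $y$ of its maximum. Its best sample then falls short by some $d\le y$, which makes the other arms harder to verify. However, the scarcity of large samples makes the best arm itself easier to verify. The resulting cost per unit of $\ell$ is
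$$
f_y(d)=h(\epsilon+y-d)+\sum_{k\ge2}h(\Delta_k+\epsilon-d).
$$
This function increases in $d$. By Taylor's formula, uniformly over $0\le d\le y$ as $y\to0$,
$$
f_y(d)=M(0)+(a+b)d-by+O(y^2). \tag{12}
$$
We prove the theorem in the next two subsections, using the notation $n_\pm=\lfloor(1\pm1/\ln\ell)\,\ell h(\epsilon)\rfloor$.

### 5.1 Lower Bound

For $\beta\le1$ the lower bound is part of Theorem 1. Let $\beta>1$, and set
$$
u_*=\big(\ln(1+a/b)\big)^{1/\beta},\qquad y=u_*\,(A\ell h(\epsilon))^{-1/\beta}.
$$
Let $Y\ge0$ satisfy $P(Y<x)=Ax^\beta$ on $[0,\epsilon_0]$. For $0<x\le\epsilon_0$, let $R(\theta,x)$ be the law of $\theta-\min(Y,x)$. It is admissible and has maximum $\theta$.

Give arm 1 the law $R(0,y)$, and let each arm $k\ge2$ be the point mass at $-\Delta_k$. Take $\ell$ so large that $y<\min(\Delta_2,\epsilon)$.

For $0\le d\le y$, the law $R(\epsilon-d,\epsilon+y-d)$ has an atom of mass $e^{-\lambda(\epsilon+y-d)}$ at $-y$. Its density at $-x\in(-y,0)$ is
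$$
A\beta(\epsilon-d+x)^{\beta-1}\ge A\beta x^{\beta-1}.
$$
It therefore dominates $e^{-\lambda(\epsilon+y-d)}R(0,y)$. So (5) applies to arm 1 with $u=-d$ and $q=\lambda(\epsilon+y-d)$. By (6), it applies to arm $k\ge2$ with $u=-d$ and $q=\lambda(\Delta_k+\epsilon-d)$. In either case, every correct algorithm satisfies
$$
P\big(V\le-d,\ T_k\le(\ell-2\ln\ell)/q\big)\le\ell^{-2}.
$$

Take a union bound over the arms and over the multiples $d$ of $1/\ell$ in $[0,y]$. Put $D=\min(y,-V)$, and use the largest such multiple not exceeding $D$. Since $h$ is Lipschitz on $[\epsilon,\epsilon_0]$, with probability $1-O(1/\ell)$ we have
$$
\begin{aligned}
T_1&\ge\ell h(\epsilon+y-D)-O(\ln\ell),\\
T_k&\ge\ell h(\Delta_k+\epsilon-D)-O(\ln\ell)\qquad(k\ge2).
\end{aligned}\tag{13}
$$

Generate the rewards of arm 1 in advance from i.i.d. copies $Y_i$ of $Y$. Let $D_n=\min(y,Y_1,\dots,Y_n)$, so that $D=D_{T_1}$. On the event (13) we claim that
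$$
T\ge\ell f_y(D_{n_+})-O(\ln\ell).
$$
If $T_1\le n_+$, this holds because $D\ge D_{n_+}$. If $T_1>n_+$, then
$$
T\ge\ell M(0)+\ell h(\epsilon)/\ln\ell-O(\ln\ell).
$$
For large $\ell$ this exceeds $\ell f_y(y)=\ell M(0)+O(\ell^{1-1/\beta})$, which proves the claim.

Finally, $E[D_{n_+}]=\int_0^y(1-Ax^\beta)^{n_+}dx$. By (12),
$$
E[T]\ge\ell M(0)+\ell\int_0^y\big((a+b)(1-Ax^\beta)^{n_+}-b\big)dx-O(\ln\ell+\ell y^2).
$$
Substitute $x=u(A\ell h(\epsilon))^{-1/\beta}$. On $[0,u_*]$ the integrand converges uniformly to $(a+b)e^{-u^\beta}-b$, which is positive exactly for $u<u_*$. The second term is thus $(\kappa+o(1))\ell^{1-1/\beta}$, and the error term is of smaller order. ∎

### 5.2 Algorithm

Let $\beta>1$. To benefit from a scarcity of large samples, the test discards the top few samples of an arm, as in distribution-free tolerance limits [14]. Put $m=\lceil\ln^2\ell\rceil$ and $\ell'=\ell+\ln^4\ell$. We take $\ell$ large throughout.

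**Algorithm 2.**

1. Sample each arm $\lceil\sqrt\ell\rceil$ times.
2. Choose an arm that holds the best sample, and sample it until it has $n_-$ samples.
3. Take the arms one at a time. Sample each until $(n-m)\lambda(V+\epsilon-Z)\ge\ell'$. Here $n$ is its total number of samples, $Z$ is its $(m+1)$-th largest sample, and $V$ is the best sample so far from any arm.

*Correctness.* Since $Z\le V$, no arm receives more than $N=m+\lceil\ell'h(\epsilon)\rceil$ samples. Fix an optimal arm. An error implies that, for some $m<n\le N$, at least $n-m$ of its first $n$ samples satisfy $\lambda(\mu^*-X)\ge\ell'/(n-m)$. By (2), this has probability at most
$$
\sum_{m<n\le N}\binom nm e^{-\ell'}\le N^{m+1}e^{-\ell'}<\delta,
$$
where the last step uses $(m+1)\ln N=O(\ln^3\ell)$.

*Sample complexity.* Take any instance in $\mathcal I(\Delta)$, with arms numbered by increasing gap. Write the rewards of arm 1 as $\mu^*-Y_i$. Let $p=m/(8N)$, and choose $y\ge0$ with
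$$
P(Y_1<y)\le p\le P(Y_1\le y).
$$
Assumption 1 gives $Ay^\beta\le p$, so $y=O((\ln^2\ell/\ell)^{1/\beta})$. Consider three events:

* (i) one of the first $\lceil\sqrt\ell\rceil$ values $Y_i$ is below $\Delta_2$;
* (ii) at most $m$ of the first $N$ values are below $y$;
* (iii) one of the first $n_-$ values is at most $y$.

They fail with probabilities at most $e^{-\sqrt\ell\,\lambda(\Delta_2)}$, $\binom N{m+1}p^{m+1}\le(e/8)^{m+1}$ and $e^{-n_-p}$, respectively. All three bounds are $o(1/\ell)$. Since $T\le KN=O(\ell)$, these failures contribute $o(1)$ to $E[T]$.

Suppose all three events hold, and let $D=\min(y,Y_1,\dots,Y_{n_-})$. By (i), Step 2 chooses arm 1. By (iii), $V\ge\mu^*-D$ throughout Step 3. By (ii), arm 1 has $Z\le\mu^*-y$, while arm $k\ge2$ has $Z\le\mu^*-\Delta_k$.

So arm 1 passes once $n\ge m+\ell'h(\epsilon+y-D)$, and arm $k$ passes once $n\ge m+\ell'h(\Delta_k+\epsilon-D)$. These thresholds exceed the counts reached in Steps 1 and 2, because $y=o(1/\ln\ell)$. Hence
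$$
T\le\ell'f_y(D)+K(m+1).
$$

By Assumption 1, $E[D]\le\int_0^ye^{-n_-Ax^\beta}dx$. Using (12), we get
$$
E[T]\le\ell M(0)+\ell\int_0^\infty\big((a+b)e^{-n_-Ax^\beta}-b\big)^+dx+O(\ln^4\ell+\ell y^2).
$$
The second term is $(\kappa+o(1))\ell^{1-1/\beta}$. The error term is $o(\ell^{1-1/\beta})$, uniformly over $\mathcal I(\Delta)$.

*The case $\beta\le1$.* Put $\nu_k=\lceil\ell h(\Delta_k+\epsilon)\rceil$ and
$$
w_n=\frac1{3K}\sum_k(1+|n-\nu_k|)^{-2},
$$
so that $\sum_nw_n<1$. Keep Steps 1 and 2. In Step 3, let $Z$ be the arm's largest sample and use the test
$$
n\lambda(V+\epsilon-Z)\ge\ell+\ln(1/w_n).
$$
By (2), the error probability is at most $\delta\sum_nw_n<\delta$.

At $n=\nu_k+i$ with $i\ge0$, the right side of the test is at most $\ell+\ln(3K)+2\ln(1+i)$. Taking $k=1$ shows that every arm passes within $\nu_1+O(1)$ samples. So the failure of (i) again contributes $o(1)$.

On (i), let $D=\min(\Delta_2,Y_1,\dots,Y_{n_-})$. For arm $k\ge2$ at $n=\nu_k+i$, the left side of the test is at least
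$$
(\nu_k+i)\lambda(\Delta_k+\epsilon-D)\ge\ell-O(\ell D)+i\lambda(\epsilon).
$$
This arm therefore passes within $\nu_k+O(1+\ell D)$ samples. Since
$$
E[D]\le\int_0^\infty e^{-n_-Ax^\beta}dx=O(1/\ell),
$$
we obtain $E[T]\le\ell M(0)+O(1)$. This completes the proof of Theorem 3. ∎

## 6 Robustness

The proof of Theorem 2 uses Assumption 1 for only one optimal arm. The guarantee therefore survives if $G_*$ is too optimistic for all the other arms.

If instead $G_*$ is conservative, the search can adapt to the true tail $G_1$ of an optimal arm. Consider the following *harmonic rule*. Sample each arm once. Afterwards, rank the arms by their largest sample at every step, and sample the arm of rank $r$ with probability $1/(rH_K)$. Sampling by rank with these probabilities was used for best-arm identification in [1].

**Proposition 1.** *In Algorithm 1, give every second sample of Search to the harmonic rule. The algorithm remains $(\epsilon,\delta)$-correct, and the bound of Theorem 2 at most doubles. In addition, on $\mathcal I(\Delta)$ and for every $\eta\in(0,\epsilon]$,*
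$$
E[T]\le6H_K\sum_k\frac1{G_1(x_k)}+16\,\ell M(\eta)+110\,\Psi(v).
$$

*Proof.* Correctness does not depend on the search routine, and alternating two routines at most doubles the time $\tau$ of either. By Lemma 5, it remains to bound $E[\tau]$ for the harmonic rule.

Let $Z_n$ be the largest of the first $n$ samples of arm 1. If $Z_n\le\mu^*-\eta$, then until its next sample arm 1 has rank at most $\#\{k:Z_n\le\mu^*-x_k\}$. The expected wait for that sample is at most $H_K$ times this number. Thus
$$
E[\tau]\le K+H_K\sum_k\sum_{n\ge1}(1-G_1(x_k))^n\le H_K\sum_k\frac1{G_1(x_k)}. \qquad∎
$$

## 7 Comparison and Examples

Taking $\eta=\epsilon$ in Theorem 2 and using (3) gives
$$
E[T]=O\Big((\ell+\ln H_K)\sum_k\frac1{G_*(\Theta_k)}\Big).
$$
So Algorithm 1 is always within a constant factor of (1).

The set $\mathcal I(0)$ contains every admissible instance, and a constant vector satisfies $\Psi(z)\le2|z|$. Hence we also have $E[T]=O(K\ell/G_*(\epsilon))$ on every instance. This is the cost of the unified-arm algorithm of [9], which samples arms uniformly at random. Up to constants, one algorithm thus has both guarantees, as asked for in the conclusion of [9].

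We can also say exactly when the expression in the lower bound of [9] remains a minimax lower bound.

**Corollary 1.** *Fix $G_*$. The following are equivalent.*

1. *There is $c'>0$ such that $\mathcal C(\Delta)\ge c'\ell\sum_k1/G_*(\Theta_k)$ for all $K,\Delta,\epsilon,\delta$.*
2. *The ratio $G_*(2x)/G_*(x)$ is bounded on $(0,\epsilon_0/2]$.*

*Proof.* The second condition is equivalent to boundedness of $h(x)/h(2x)$ on $(0,\infty)$. If it holds, then $M(\epsilon)/M(0)$ is bounded, since $\Delta_k+\epsilon\le2\max(\Delta_k,\epsilon)$. Theorem 1 then gives the first condition.

Conversely, take $\Delta=(0,\epsilon,\dots,\epsilon)$. Theorem 2 gives $\limsup_{\delta\to0}\mathcal C/\ell\le16M(0)$, while
$$
\frac{M(0)}{M(\epsilon)}\le\frac1K+\frac{h(2\epsilon)}{h(\epsilon)}.
$$
If the second condition fails, the right side can be made arbitrarily small. ∎

**Example 1.** Let $G_*(x)=x^\beta$ with $\beta\ge1$. Take $\epsilon_0=1/2$, $\epsilon\le1/4$, $K\ge2$ and $\Delta=(0,\epsilon,\dots,\epsilon)$. Write $\eta=t\epsilon$.

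Here $s_2=\dots=s_K$. The inequalities $\sum_{r\le n}\ln(n/r)\le n$ and $x\ln(eB/x)\le B$ give $\Psi(s)\le3|s|$. Therefore
$$
S(\eta)\asymp\epsilon^{-\beta}(t^{-\beta}+K),\qquad M(\eta)\asymp\epsilon^{-\beta}\big(1+K(2-t)^{-\beta}\big).
$$
The decreasing term $t^{-\beta}$ equals the increasing term $K\ell(2-t)^{-\beta}$ at $t=2/(1+(K\ell)^{1/\beta})$. Hence, with constants independent of $\beta$,
$$
\mathcal C(\Delta)\asymp\epsilon^{-\beta}\left[K+\ell+\Big(\frac{1+(K\ell)^{1/\beta}}2\Big)^{\beta}\right].
$$
By comparison, the bound (1) is at least $K\ell\,\epsilon^{-\beta}$.

*Case 1:* $\beta\ge\ln^2(K\ell)$. The last term in brackets equals $\sqrt{K\ell}\,\cosh^\beta\!\big(\ln(K\ell)/(2\beta)\big)$, which is at most $e^{1/8}\sqrt{K\ell}$. So $\mathcal C\asymp(K+\ell)\epsilon^{-\beta}$.

*Case 2:* $K=\ell=2^\beta$, with $\beta$ an integer. Now $\mathcal C\asymp(5/2)^\beta\epsilon^{-\beta}$. In contrast,
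$$
\ell M(\epsilon)\asymp4^\beta\epsilon^{-\beta},\qquad S(\epsilon)+\ell M(0)\asymp2^\beta\epsilon^{-\beta}.
$$
Each of these expressions is off by a power of $K$, so the minimization over $\eta$ is essential.

## 8 Conclusion

We have determined the minimax PAC sample complexity of the Max $K$-Armed Bandit up to universal constants, without restricting the shape of the tail bound. It is governed by how far the best sample falls short of the maximum. For steep tail bounds this shortfall changes the order of the complexity. For a fixed power law with $\beta>1$ it produces a second-order term, whose constant we computed.

The constants in Theorems 1 and 2 do not match, and Theorem 3 keeps the number of arms and the gaps fixed. We have not obtained a sharp constant that is uniform in $G_*$, or a second-order expansion that is uniform in $K$.

## Appendix

### A.1 Proof of Lemma 2

*Step 1: nested laws.* Let $i^*\ge2$ be the least integer with $2^{i^*-1}\lambda(\eta)>\lambda(\epsilon_0)$. Put $y_0=0$ and $y_{i^*}=\epsilon_0+x_K$. For $1\le i<i^*$, let $y_i\in[\eta,\epsilon_0]$ solve $\lambda(y_i)=2^{i-1}\lambda(\eta)$. Let $Y$ take the values $y_0<\dots<y_{i^*}$, with
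$$
P(Y\ge y_i\mid Y\ge y_{i-1})=\exp(-2^{i-1}\lambda(\eta))\le e^{-\lambda(y_i)}.
$$

For each $i$, the law of $-Y$ given $Y\ge y_i$ has maximum $-y_i$ and is admissible. To see this, let $x>0$. The event $\{Y\ge y_i+x\}$ is either empty or equal to $\{Y\ge y_{i'}\}$ for some $i'>i$ with $y_{i'}\ge x$. Its conditional probability is thus at most $e^{-\lambda(x)}$.

Let $Q$ be the law of $-Y$, and let $Q_k$ be its law given $Y\ge x_k$. These laws are admissible, and $Q_k$ has maximum at most $-x_k$. If $i$ is the least index with $y_i\ge x_k$, then $\lambda(x_k)\ge2^{i-2}\lambda(\eta)$. Therefore
$$
P(Y\ge x_k)=e^{-(2^i-1)\lambda(\eta)}\ge e^{-4/s_k},\qquad Q\ge e^{-4/s_k}Q_k. \tag{14}
$$

*Step 2: a random instance.* Let each even arm $k$ be the point mass at $-x_k$. Among the $n=\lceil K/2\rceil$ odd arms, choose one arm $I$ uniformly at random and give it the law $Q$.

Each other odd arm independently receives *type* $k$, and the law $Q_k$, with probability $1/(32n)$ for each $k=1,\dots,K$. With the remaining probability it has no type and is the point mass at $-x_K$.

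Let $N_k$ count the arms of type at most $k$. Given $N_k,\dots,N_K$, the variable $N_{k-1}$ is binomial with parameters $N_k$ and $(k-1)/k$. So $N_k/k$ is a nonnegative martingale as $k$ decreases, with mean at most $1/32$. A nonnegative martingale of mean $\rho$ reaches level $c$ with probability at most $\rho/c$ [4, §35]. Hence, with probability at least $15/16$, we have $N_k<k/2$ for all $k$.

On this event the instance belongs to $\mathcal I(\Delta)$. Indeed, label each even arm by its number, each typed arm by its type, and each remaining arm other than $I$ by $K$. An arm labelled $k$ has gap at least $\Delta_k$. For every $k$, at most $k-1$ arms have label at most $k$. Counting arm $I$ as well, the $k$-th smallest gap is at least $\Delta_k$.

*Step 3: the sample budget.* Run the algorithm for at most $t$ samples, and let $N$ be the number drawn from arm $I$. Write $P$ for probability in this experiment, including the choice of the instance. Write $P_k$ and $E_k$ for the same experiment with $Q_k$ in place of $Q$ at arm $I$.

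If the law of arm $I$ were drawn like those of the other odd arms, then $I$ would be independent of the run. The mean of $N$ would be at most $t/n$. It follows that
$$
\sum_kE_k[N]\le32t. \tag{15}
$$

Put $\alpha=1/16$. Suppose that, with $P$-probability more than $\alpha$, the run contains a sample above $-\eta$. We show that $S(\eta)\le C_1t$ for a universal constant $C_1$.

*Step 4: windows for $N$.* Generate the rewards of arm $I$ in advance. Let $n_k=\lfloor\alpha s_k/8\rfloor$, and let $\mathcal E_k$ be the event that the first $n_k$ of them are all at most $-x_k$. By (14), $P(\mathcal E_k)\ge1-\alpha/2$.

Only arm $I$ can exceed $-\eta$, and on $\mathcal E_k$ this requires $N>n_k$. The event $\{N>n_k\}$ depends on the rewards of arm $I$ only through the first $n_k$. Hence
$$
P_k(N>n_k)=P(N>n_k\mid\mathcal E_k)\ge\alpha/2.
$$
Define
$$
u_k=\frac{4E_k[N]}{\alpha s_k},\qquad\mathcal W_k=\{\alpha s_k/8<N\le u_ks_k\}.
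$$
Markov's inequality gives $P_k(\mathcal W_k)\ge\alpha/4$. In particular $u_k>\alpha/8$. Apply (4) and (14), conditionally on $I$ and on the laws of the other arms. This yields
$$
P(\mathcal W_k)\ge\frac\alpha4e^{-4u_k}. \tag{16}
$$

*Step 5: summing over scales.* Group the indices $k$ according to the interval $[2^j,2^{j+1})$ that contains $s_k$. Let $m_k$ be the size of the group of $k$.

On $\mathcal W_k$ we have $1/u_k\le s_k/N$ and $s_k<8N/\alpha$. No window contains $N=0$, and for $N\ge1$,
$$
\sum_k\frac{\mathbf 1_{\mathcal W_k}}{m_ku_k}\le\sum_{j:\,2^j<8N/\alpha}\frac{2^{j+1}}N\le\frac{32}\alpha.
$$
Take expectations, and use (16) together with $1/u\ge e^{-u}$. We obtain $\sum_ke^{-5u_k}/m_k\le128/\alpha^2$. Jensen's inequality with weights $s_k/|s|$ now gives
$$
\sum_ks_k\ln\frac{|s|}{m_ks_k}\le5\sum_ks_ku_k+|s|\ln\frac{128}{\alpha^2}.
$$

The $r$-th member of a group has $k\ge r$, and $\sum_{r\le m}\ln(m/r)\le m$. Since the values $s_k$ in a group differ by at most a factor of two, $\sum_ks_k\ln(m_k/k)\le2|s|$. Therefore
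$$
S(\eta)\le5\sum_ks_ku_k+\Big(3+\ln\frac{128}{\alpha^2}\Big)|s|.
$$
We have $|s|\le(8/\alpha)\sum_ks_ku_k$, because $u_k>\alpha/8$. By (15), $\sum_ks_ku_k\le128t/\alpha$. Thus $S(\eta)\le C_1t$, as claimed.

Finally, take $c_0=1/(2C_1)$ and $t=c_0S(\eta)$. The run then contains a sample above $-\eta$ with $P$-probability at most $1/16$. The random instance lies in $\mathcal I(\Delta)$ with probability at least $15/16$. So for some realization in $\mathcal I(\Delta)$, the probability of such a sample is at most $1/15<1/8$. ∎

### A.2 Proof of Lemma 3

Since $rz_r\le|z|$,
$$
\ln^+\frac B{r2^j}\le\ln^+\frac B{|z|}+\ln\frac{|z|}{rz_r}+\ln^+\frac{z_r}{2^j}.
$$
The sum of $2^j$ over all $j\ge0$ with $2^j<2z_r$ is at most $4z_r$. The inequality $\ln u\le\sqrt u$ gives
$$
\sum_{j\ge0}2^j\ln^+\frac{z_r}{2^j}\le\sum_{2^j\le z_r}\sqrt{2^jz_r}\le4z_r.
$$
Summing over $r$, we get
$$
\Gamma_z(B)\le4|z|\ln^+\frac B{|z|}+4\Psi(z).
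$$
The lemma follows from $4\ln^+u\le u/8+10$ and $|z|\le\Psi(z)$. ∎
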